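# The Worst-Case Cost of Blocking in Uniform and Mixed-Precision Householder QR Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Householder QR factorization is implemented with block reflectors, but the error bound usually quoted for it is proved for reflectors applied one at a time. In this paper, we study how the worst-case backward error for an $m\times n$ matrix depends on the block size $b$ of the WY or compact WY representation. Data are stored with unit roundoff $u_\ell$, inner products are accumulated by recursive summation with unit roundoff $u_a\le u_\ell$, and rounding is to nearest, without overflow or underflow. With $\varepsilon=u_\ell+mu_a$, the unblocked algorithm has columnwise backward error $O(n\varepsilon)$. We prove the bound $O(nb\varepsilon)$ for the blocked algorithm whenever this quantity is small, and we construct floating-point matrices that attain this order. The lower bound holds for even $b$ between a constant and $\min\{n-1,m/2\}$ and for sufficiently small unit roundoffs. Unless accumulation errors dominate, it assumes the LAPACK scaling of the Householder vectors. In this range, the worst case is $\Theta(mnbu_\ell)$ both in uniform precision and for the mixed-precision algorithm mpWYQR. Forming and keeping the block reflector in a higher precision removes the factor $b$.

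**Novelty statement.** Matching upper and lower bounds are given for the backward error of block Householder QR in the range above. They show that the classical $O(mnu)$ bound does not extend to the WY representations with a constant independent of the block size.

## 1 Introduction

Householder QR factorization is the standard method for dense least-squares problems and for computing orthonormal bases. With unit roundoff $u$, its columnwise backward error is $O(mnu)$ [6, Thm. 19.4]. This result concerns reflectors applied one after another. High-performance codes instead aggregate $b$ reflectors, using the WY representation of Bischof and Van Loan [2] or the compact WY representation of Schreiber and Van Loan [9].

Aggregation is known to preserve backward stability if dimension-dependent constants are allowed to change [2], [6, Sect. 19.5]. In low precision, those constants matter. Yang, Fox, and Sanders analyzed mixed-precision block QR algorithms [10], and their bound for mpBQR3, as quoted in [1], contains no factor that grows with $b$. Connolly and Higham reduced the dimension dependence under a probabilistic model of rounding [4]. More recently, He and Shao bounded the effect of perturbations on generalized block reflectors [5], and Carson, Ma, and Shao developed a framework for tracking the constants in upper bounds for blocked algorithms [3]. We know of no lower bound showing how the error of Householder QR depends on $b$.

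Benner, Köhler, Liu, and Oktay [1] proposed mpWYQR, a compact WY algorithm in which only the norm evaluations use the higher precision. They prove an $O(mnu_\ell)$ bound for sequential application of the reflectors and leave the errors of aggregation to a separate analysis. Their precision assignment raises a question. The inner products *between* Householder vectors remain in low precision, and they have no counterpart in the unblocked algorithm. Are they harmless?

In this work, we show that they can dominate the error. Under recursive summation, blocking multiplies the classical bound by at most a constant times $b$ (Theorem 4.5). Under the restrictions listed in the abstract, this factor is attained in round-to-nearest arithmetic (Theorem 5.4). It is attained however accurate the norms are, and also when inner products are accumulated in high precision before being stored in low precision. The examples use a chain of reflectors that overlap strongly with one another and yet pass a vector along without depositing any of it in $R$.

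Section 2 describes the arithmetic and the algorithm, and Section 3 lists the precision variants. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 concludes.

## 2 Preliminaries

### 2.1 Floating-point arithmetic

We use binary arithmetic with round to nearest and without overflow or underflow. Stored quantities have unit roundoff $u_\ell$. Each inner product, including each entry of a matrix–vector product, is evaluated by recursive summation in order of increasing index with unit roundoff $u_a\le u_\ell$, and is then rounded for storage. We set

$$\varepsilon=u_\ell+mu_a .$$

We write $\|\cdot\|$ for the 2-norm. Constants in $O(\cdot)$ and $\lesssim$ depend only on the constant $c_0$ in (2.4) below. "Sufficiently small" means below a positive constant of the same kind. We always assume that $\varepsilon$ is sufficiently small.

For an inner product of length $k\le m$ with exact partial sums $s_1,\dots,s_k$, the standard analysis [6, Chaps. 3–4] gives

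$$|\mathrm{fl}(x^Ty)-x^Ty|\lesssim\varepsilon|x|^T|y|, \tag{2.1}$$

$$|\mathrm{fl}(x^Ty)-x^Ty|\lesssim u_\ell|s_k|+u_a\sum_{i\le k}|s_i| . \tag{2.2}$$

Zero products may be deleted before applying (2.2). We also use absorption: if $s$ is a floating-point number in precision $u$, then

$$|p|<\tfrac12u|s|\quad\Longrightarrow\quad \mathrm{fl}(s+p)=s . \tag{2.3}$$

### 2.2 Block Householder QR

For an active column $x\neq0$, let $\alpha=-\operatorname{sign}(x_1)\|x\|$ and $z=x-\alpha e_1$, with $\operatorname{sign}(0)=1$. We allow any reflector routine whose output satisfies, for some scalar $\kappa\ne0$,

$$|\kappa\hat v-z|\le c_0\varepsilon|z|,\qquad \big|\tfrac12\hat\beta\,\hat v^T\hat v-1\big|\le c_0\varepsilon,\qquad|\hat\alpha-\alpha|\le c_0\varepsilon|\alpha|, \tag{2.4}$$

and which maps equal nonleading entries of $x$ to equal entries of $\hat v$. For $x=0$, take $\hat v=e_1$, $\hat\beta=2$, and $\hat\alpha=0$.

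This class contains the usual construction with $\hat v_1=1$, which we call the *LAPACK scaling*. When $u_a=u_\ell$, it also contains the construction of mpWYQR, by [1, Lem. 4.1] and its proof.

**Algorithm 2.1.** Given $A\in\mathbb R^{m\times n}$ with $m\ge n\ge b$, process each panel of $b$ columns as follows. The last panel may be narrower and needs only step 1.

1. Construct the reflectors $(v_k,\beta_k)$ in turn. Store $\alpha$ on the diagonal of $R$, and update each later column of the panel by $c\leftarrow c-v_k(\beta_k(v_k^Tc))$. Let $V=[v_1,\dots,v_b]$, padded with zeros to $m$ rows.
2. Compute $g_{kj}=v_k^Tv_j$ for $k<j$.
3. For $j=1,\dots,b$, compute the column $X_j=\beta_j\big(Be_j-\sum_{k<j}X_kg_{kj}\big)$. In the *compact form*, $B=I_b$ and $X=T$. In the *WY form*, $B=V$ and $X=W$.
4. Update each trailing column by $c\leftarrow c-V(T^T(V^Tc))$ or by $c\leftarrow c-V(W^Tc)$, respectively.

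## 3 Precision Variants

Let $u_h\le u_a$ be a higher precision. The choice $u_a=u_\ell$ covers uniform precision and mpWYQR, which differ only inside the reflector routine. The choice $u_a=u_h$ describes low-precision storage with high-precision accumulators.

Either choice can be combined with *high-precision aggregation*. Here steps 2 and 3 are performed, and their results kept, in precision $u_h$. In the compact form, the multiplication by $T^T$ also uses $u_h$ before its result is rounded for storage. In the WY form, the finished $W$ may be rounded to $u_\ell$, as in mpBQR3 [10]. This costs $O(mnb)$ high-precision operations.

We put $\varepsilon'=(m+1)u_h$ under high-precision aggregation and $\varepsilon'=\varepsilon$ otherwise, so that $\varepsilon'\le\varepsilon$. Table 3.1 summarizes the results.

| Accumulation | Unblocked | Blocked | Blocked, high-precision aggregation |
|---|---|---|---|
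| $u_a=u_\ell$ | $O(mnu_\ell)$ | $\Theta(mnbu_\ell)$ | $O(mn(u_\ell+bu_h))$ |
| $u_a=u_h$ | $O(n(u_\ell+mu_h))$ | $\Theta(nb(u_\ell+mu_h))$ | $O(n(u_\ell+mbu_h))$ |

*Table 3.1: Worst-case columnwise backward error. The upper bounds hold when they are sufficiently small. The lower bounds hold under assumptions (i)–(iii) of Section 5.*

## 4 Error Analysis

From now on, $v_k$ denotes a *computed* Householder vector and $P_k=I-2v_kv_k^T/\|v_k\|^2$ its exact reflector. For one panel, define upper triangular matrices $S$ and $\hat S$ by

$$S_{kk}=\tfrac12\|v_k\|^2,\quad S_{kj}=v_k^Tv_j,\qquad \hat S_{kk}=1/\hat\beta_k,\quad\hat S_{kj}=\hat g_{kj}\qquad(k<j).$$

Let $T=S^{-1}$, $E=\hat S-S$, and $H=P_1\cdots P_b$. The description of the compact WY factor as $S^{-1}$ is due to Puglisi [8]; see also [7].

In the analysis we may rescale each $v_k$, provided that $\hat\beta_k$, $\hat g_{kj}$, $\hat X$, and the intermediate vectors are rescaled accordingly. This changes neither the updated columns nor any relative rounding error. In this section we take $\|v_k\|^2=2$. The estimates then hold, with other constants, for any scaling with $1\le\|v_k\|\le20$.

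By (2.1) and (2.4), the diagonal entries of $E$ are $O(\varepsilon)$ and the others are $O(\varepsilon')$. Hence

$$\sum_{k,j}|E_{kj}|\lesssim\eta:=b\varepsilon+b^2\varepsilon'. \tag{4.1}$$

We assume that $\eta$ is sufficiently small. The first lemma collects standard identities.

**Lemma 4.1.** *Let $V_i$ consist of the first $i$ columns of $V$, and let $T_i$ be the leading $i\times i$ block of $T$. Then $P_1\cdots P_i=I-V_iT_iV_i^T$. Row $k$ of $T_iV_i^T$ is $v_k^TP_{k+1}\cdots P_i$, column $k$ of $VT$ is $P_1\cdots P_{k-1}v_k$, and $|T_{kj}|\le2$.*

*Proof.* Since $TS=I$, the last column of $T_i$ consists of $-T_{i-1}V_{i-1}^Tv_i$ followed by $1$. Thus

$$T_iV_i^T=\begin{bmatrix}T_{i-1}V_{i-1}^TP_i\\ v_i^T\end{bmatrix}.$$

Induction gives the formula for the rows and, after multiplication by $V_i$, the formula for the product. Substituting these into the last column of $T_i$ gives the other two claims. ∎

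Next we bound the errors in step 3. The partial sums in that step stay bounded, which saves a factor $b$ over a direct use of (2.1).

**Lemma 4.2.** *Let $\|\cdot\|_*$ be the $\infty$-norm in the compact form and the 2-norm in the WY form. In this norm, the columns of $\hat X$ are bounded by $3$ and the columns of $F=\hat X\hat S-B$ are $O(\varepsilon')$.*

*Proof.* Put $Z=F-\hat XE$, so that $\hat XS=B+Z$. By triangularity, the first $i$ columns satisfy

$$\hat X_{1:i}=(B_{1:i}+Z_{1:i})T_i. \tag{4.2}$$

Suppose the claims hold for the columns before $j$, with bound $K\varepsilon'$ for $F$. The norms of the first $j-1$ columns of $Z$ then sum to $O((K+1)\eta)\le1$.

For $i<j$, Lemma 4.1 gives $\|B_{1:i}T_iV_i^Tv_j\|_*\le3$ and $\|T_iV_i^Tv_j\|_\infty\le2$. Therefore

$$\Big\|\sum_{k\le i}\hat X_k\hat g_{kj}\Big\|_*\le3+2+3\sum_k|E_{kj}|\le6 .$$

Applying (2.2) to each entry, in the precision of step 3, shows that the sum in that step is computed with error $O(\varepsilon')$. The subtraction and the multiplication by $\hat\beta_j$ add $O(\varepsilon')$. Thus $\|\hat X_j\|_*=O(1)$ and $\|Fe_j\|_*=O(\varepsilon')$, with constants independent of $K$. This fixes $K$.

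For small $\eta$, the norms of the first $j$ columns of $Z$ now sum to at most $1/2$. Equation (4.2) and Lemma 4.1 give $\|\hat X_j\|_*\le2+1$. ∎

The following lemma describes the effect of replacing $S$ by $\hat S$. Its second identity is the basis of the lower bound.

**Lemma 4.3.** *Suppose $\hat S^T\tilde w=V^Ty+r$, and let $w=T^TV^Ty$. Then $\|w\|_\infty\lesssim\|y\|$ and*

$$\|\tilde w-w\|_\infty+\|y-V\tilde w-H^Ty\|\lesssim\|r\|_1+\eta\|y\|, \tag{4.3}$$

$$\|y-V\tilde w\|^2-\|y\|^2=2\tilde w^Tr-2\tilde w^TE\tilde w. \tag{4.4}$$

*Proof.* The bound on $w$ follows from Lemma 4.1. With $f=r-E^T\tilde w$, we have $\tilde w-w=T^Tf$. Also $y-Vw=H^Ty$. The entries of $T$ and the norms of the columns of $VT^T$ are bounded, so the left side of (4.3) is $O(\|f\|_1)$. By (4.1),

$$\|f\|_1\lesssim\|r\|_1+\eta(\|y\|+\|f\|_1),$$

which proves (4.3) because $\eta$ is small. Since $V^TV=S+S^T$, the left side of (4.4) equals $2\tilde w^T(S^T\tilde w-V^Ty)=2\tilde w^Tf$. ∎

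**Lemma 4.4.** *Let $\hat h$ be the computed vector that is subtracted from $c$ in step 4.*

*(a) In the compact form, let $\hat d$ be the computed $V^Tc$. There is a vector $\tilde w$ with*

$$\|\hat S^T\tilde w-\hat d\|_1\lesssim b\varepsilon'\|\hat d\|_1,\qquad\|\hat h-V\tilde w\|\lesssim b\varepsilon'\|\hat d\|_1+b\varepsilon\|\tilde w\|_\infty .$$

*(b) In the WY form, let $c_J$ be the restriction of $c$ to the nonzero rows of $V$. There is a vector $\tilde w$ with*

$$\|\hat S^T\tilde w-V^Tc\|_1+\|\hat h-V\tilde w\|\lesssim b\varepsilon\|c_J\| .$$

*Proof.* In (a), take $\tilde w=\hat T^T\hat d$. Then $\hat S^T\tilde w=\hat d+F^T\hat d$, and Lemma 4.2 gives the first bound. Each entry of the computed product $\hat w$ differs from that of $\tilde w$ by $O(\varepsilon'\|\hat d\|_1+u_\ell\|\tilde w\|_\infty)$.

In (b), take $\tilde w=\hat W^Tc$. Then $\hat S^T\tilde w=V^Tc+F^Tc$. Both $\hat W$ and $F$ vanish in the zero rows of $V$. So the entries of $\tilde w$ are $O(\|c_J\|)$, and those of $F^Tc$ and $\hat w-\tilde w$ are $O(\varepsilon\|c_J\|)$. This includes any final rounding of $\hat W$.

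In both cases, (2.1) gives $\|\hat h-V\tilde w\|\lesssim\|\hat w-\tilde w\|_1+\varepsilon\|\hat w\|_1$, which completes the proof. ∎

In (a), the entries of $\hat d-V^Tc$ are $O(\varepsilon\|c\|)$, and $\|\hat d\|_1\lesssim b\|c\|$. Apply Lemma 4.3 with $y=c$ and include the rounding of the final subtraction. In both forms, the updated column $c^+$ then satisfies

$$\|c^+-H^Tc\|+\|\hat h-V\tilde w\|+\|\tilde w-w\|_\infty\lesssim\eta\|c\|. \tag{4.5}$$

A single-reflector update in step 1 is the compact form with $b=1$ and $\varepsilon'=\varepsilon$.

**Theorem 4.5.** *If $n(\varepsilon+b\varepsilon')$ is sufficiently small, the upper trapezoidal factor $\hat R\in\mathbb R^{m\times n}$ computed by either form of Algorithm 2.1 satisfies*

$$A+\Delta A=Q\hat R,\qquad\|\Delta a_j\|\lesssim n(\varepsilon+b\varepsilon')\|a_j\|\quad(j=1,\dots,n),$$

*where $Q=P_1\cdots P_n$. The bound is $O(nb\varepsilon)$ without high-precision aggregation. With high-precision aggregation and $u_h\le u_a/b$, it is $O(n\varepsilon)$.*

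*Proof.* Each column undergoes at most $n/b$ block updates and fewer than $b$ single-reflector updates. By (4.5), these agree with the corresponding orthogonal maps up to relative errors $O(\eta)$ and $O(\varepsilon)$, respectively. By (2.4), replacing the active part by $\hat\alpha e_1$ agrees with applying $P_j$ up to relative error $O(\varepsilon)$. Later reflectors fix the resulting column.

These relative errors sum to $O(n(\varepsilon+b\varepsilon'))$. Since this sum is small and the exact maps are orthogonal, $\|\hat Re_j-Q^Ta_j\|$ obeys the stated bound. ∎

## 5 Matrices Attaining the Bound

In this section, high-precision aggregation is not used. Define

$$(\omega^2,\theta)=\begin{cases}(nb\varepsilon+n^2u_\ell,\ \ nu_\ell+\varepsilon)&\text{in the compact form},\\ (n^2b\varepsilon,\ \ n\sqrt b\,\varepsilon)&\text{in the WY form}.\end{cases}$$

We make three assumptions.

- **(i)** The block size is even and $b_0\le b\le\min\{n-1,m/2\}$, where $b_0$ is a sufficiently large constant.
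- **(ii)** The quantity $\omega$ is sufficiently small.
- **(iii)** If $mu_a<1000u_\ell$, the reflector routine uses the LAPACK scaling.

When $u_a=u_\ell$, assumption (iii) is vacuous, since we may take $b_0\ge500$. For the compact form, (ii) then asks only that $mnbu_\ell$ be small, as in Theorem 4.5.

### 5.1 A chain of reflectors

Let $N$ be the largest multiple of $b$ not exceeding $\min\{n-1,m/2\}$. Then $N\ge n/4$. We distinguish two cases.

- **Case A:** $mu_a\ge1000u_\ell$. Put $M=m-N-3\ge m/3$ and $\delta=2\sqrt{u_a}$.
- **Case B:** $mu_a<1000u_\ell$. Put $M=1$ and $\delta=2\sqrt{u_\ell}$.

We call rows $1,\dots,N+3$ the *head* and the next $M$ rows the *tail*. All vectors below vanish in any remaining rows. Let $\mathbf 1$ be the indicator vector of the tail, and put

$$e_*=e_{N+3},\qquad\mu=M\delta^2,\qquad\xi=\sqrt{u_\ell}/10 .$$

The definitions give

$$\frac{\varepsilon}{251}\le\mu\le4\varepsilon,\qquad\varepsilon\le\theta\le2\omega\sqrt\varepsilon,\qquad n\theta\le\omega^2,\qquad n\xi\le\omega,\qquad b^2\varepsilon\le nb\varepsilon\le\omega^2. \tag{5.1}$$

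For $k\le N+1$, define

$$y_k=\begin{cases}12e_k+5e_{k+1},&k\text{ odd},\\12e_k+4e_{k+1}+3e_*,&k\text{ even}.\end{cases}$$

For $k\le N$, let

$$p_k=y_k-y_{k+1}=\begin{cases}12e_k-7e_{k+1}-4e_{k+2}-3e_*,&k\text{ odd},\\12e_k-8e_{k+1}-5e_{k+2}+3e_*,&k\text{ even}.\end{cases}$$

Every $y_k$ has norm $13$. Hence the reflector defined by $p_k$ maps $y_k$ to $y_{k+1}$, with coefficient $2p_k^Ty_k/\|p_k\|^2=1$. The Householder vectors we aim to produce are

$$q_k=p_k+3(-1)^k\xi e_*+\sigma_k\delta\mathbf 1,\qquad\sigma_k\in\{-1,1\}.$$

For the analysis, we scale each computed $v_k$ to have leading entry $12$. We first show that the algorithm, with all its rounding errors, can be made to produce nearly these vectors.

**Lemma 5.1.** *There are floating-point columns $a_1,\dots,a_N$, with $a_k$ depending only on $\sigma_1,\dots,\sigma_k$, for which the following holds. Each computed $v_k$ vanishes outside the support of $q_k$, has equal tail entries, and satisfies $\|v_k-q_k\|\lesssim\theta$.*

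*Proof.* Assume the claim for all $i<k$, with bound $K\theta$. The constants below do not depend on $K$, provided $K\omega$ is small.

*Choice of the column.* Let $x=q_k-(\|q_k\|^2/24)e_k$. Direct calculation gives $\|x\|=\|q_k\|^2/24$. Since $\|p_k\|^2\le242$, the leading entry $x_k$ exceeds $1$. Thus $q_k=x+\|x\|e_k$ is the Householder vector of $x$ with the standard sign.

Let $a$ be the vector that agrees with $x$ in rows $k,\dots,m$ and is orthogonal to $v_1,\dots,v_{k-1}$. It is determined by a nonsingular triangular system. We show that $\Lambda=\|a\|_\infty$ is bounded.

For $i<k$, the vector $p_i-v_i$ has at most four nonzero head entries, each $O(K\theta+\xi)$. Its tail contributes $O(\mu)$ to its inner product with $a$. By (5.1),

$$|p_i^Ta|=|(p_i-v_i)^Ta|\lesssim\omega\Lambda/n .$$

Since $y_i=y_k+p_i+\dots+p_{k-1}$ and $y_k^Ta=O(1)$, we get $y_i^Ta=O(1+\omega\Lambda)$. The form of $y_i$ then gives

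$$12|e_i^Ta|\le5\Lambda+O(1+\omega\Lambda)\qquad(i<k).$$

The other entries of $a$ are bounded, so $\Lambda=O(1)$. We take $a_k=\mathrm{fl}(a)$.

*Effect of the updates.* Write the current computed column as $c=a+\Delta$. Initially $\|\Delta\|\lesssim\sqrt n\,u_\ell$. Suppose $\|\Delta\|\le1$, and consider an update by a block $V$ of $b'\in\{1,b\}$ earlier reflectors. By construction, $V^Tc=V^T\Delta$.

First consider a compact or single-reflector update. The inner product $v_i^Tc$ has at most four nonzero head terms, each $O(1)$. The absolute values of its tail terms sum to $O(\sqrt\mu(\sqrt\mu+\|\Delta\|))$. Its exact value is $v_i^T\Delta$, so every exact partial sum in the tail is $O(\varepsilon+\|\Delta\|)$. By (2.2),

$$|\hat d_i-v_i^T\Delta|\lesssim u_\ell+\varepsilon^2+\varepsilon\|\Delta\| .$$

In particular, $\|\hat d\|_1\lesssim b'(\|\Delta\|+u_\ell+\varepsilon^2)$. Lemma 4.4(a), followed by Lemma 4.3 with $y=\Delta$, gives

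$$\|\Delta-\hat h-H^T\Delta\|\lesssim b'(u_\ell+\varepsilon^2)+b'^2\varepsilon\|\Delta\|. \tag{5.2}$$

For a block update in the WY form, we have $\|c_J\|\lesssim\sqrt b$. Lemmas 4.4(b) and 4.3 then give (5.2) with an additional term $b^{3/2}\varepsilon$.

The final subtraction affects only $b'+3$ head rows and the tail, so its rounding error is $O(\sqrt{b'}\,u_\ell)$. Now $H$ is orthogonal, the numbers $b'$ sum to at most $n$, and the numbers $b'^2\varepsilon$ sum to at most $\omega^2$. It follows that $\|\Delta\|\lesssim\theta$ throughout, which also justifies the assumption $\|\Delta\|\le1$.

*The new reflector.* Among rows $k,\dots,m$, the updates change only rows $k$, $k+1$, $N+3$, and the tail. They treat all tail rows identically. The active column is therefore $x+O(\theta)$, with the required support, equal tail entries, and a positive leading entry. The map $x\mapsto x+\|x\|e_k$ is Lipschitz, so (2.4) gives $\|v_k-q_k\|\lesssim\theta$. The constant is independent of $K$, which closes the induction. ∎

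Write the tail entries of $v_k$ as $\sigma_k\delta_k$ and its entry in row $N+3$ as $3(-1)^k(1+\xi_k)$. Lemma 5.1 and (5.1) give

$$\delta_k=\delta(1+O(\omega)),\qquad\xi_k=\xi+O(\omega\sqrt\varepsilon). \tag{5.3}$$

### 5.2 Accumulation of the errors

The next lemma shows that almost all errors in step 2 have the same sign.

**Lemma 5.2.** *If $k$ and $j\ge k+3$ belong to one panel and $\sigma_k=\sigma_j$, then $E_{kj}\le-0.95\mu$.*

*Proof.* The two vectors overlap only in row $N+3$ and in the tail, so

$$v_k^Tv_j=\pm9(1+\xi_k)(1+\xi_j)+M\delta_k\delta_j .$$

In Case A, the first nonzero product has magnitude $9(1+O(\omega))$, and each later product is $4u_a(1+O(\omega))$. Since $4/9<1/2$, every later product is absorbed by (2.3). This comparison does not depend on the scaling of the vectors. Including the rounding of the first product and of the result, we obtain

$$E_{kj}\le-\mu(1-O(\omega))+19u_\ell .$$

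The claim follows because $\mu\ge1333u_\ell$.

In Case B, the stored vectors are $v_k/12$ and $v_j/12$, by (iii). Thus $(1+\xi_k)/4$ is a floating-point number. By (5.3), $0<\xi_k\le\sqrt{u_\ell}/9$, so $\xi_k$ is an integer multiple of $2u_\ell$. The same holds for $\xi_j$. Hence $\varphi=1+\xi_k+\xi_j$ is a floating-point number in precision $u_\ell$.

The accumulated inner product of the stored vectors differs from $\pm\varphi/16$ by a relative amount at most

$$\big(\tfrac1{81}+\tfrac49+O(\omega)\big)u_\ell+O(u_a)<\tfrac12u_\ell .$$

Here we used $u_a<1000u_\ell/m$ and $m\ge2b_0$. By (2.3), the stored result is $\pm\varphi/16$. In our scaling, this means

$$E_{kj}=-\delta_k\delta_j\mp9\xi_k\xi_j\le-\big(4-\tfrac19-O(\omega)\big)u_\ell\le-0.95\mu . \qquad\blacksquare$$

Set $a_{N+1}=y_1$ and call it the *test column*. Its tail entries remain equal throughout the computation; let $\tau$ denote their current value. At the start of each of the first $N/b$ panels, choose all signs $\sigma_k$ of that panel equal to $\operatorname{sign}(\tau)$. This is not circular, since $\tau$ depends only on earlier panels. Columns after $N+1$ are arbitrary.

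**Lemma 5.3.** *Each of the first $N/b$ block updates increases the squared norm of the test column by at least $0.9b^2\mu$.*

*Proof.* Let $c$ be the test column at the start of the panel with first index $j$. Since $b$ is even, $j$ is odd. We first prove by induction that, for a constant $K'$,

$$\|c_{\rm head}-y_j\|\le K'\omega(j-1)/n,\qquad|\tau|\le2b\delta. \tag{5.4}$$

These bounds hold for $j=1$. If $K'\omega$ is small, they imply $\|c\|\le14$.

Apply the exact reflectors $P_j,P_{j+1},\dots$ to $c$ in turn. By Lemma 4.1, reflector $k$ subtracts $w_kv_k$, where $w=T^TV^Tc$. The coefficients are $O(1)$, so the tail entries stay $O(b\delta)$. The tail therefore contributes $O(b\mu)=O(\omega/n)$ to each inner product. The head of $v_k$ is $p_k+O(\omega/n)$. Thus each $P_k$ acts on the head as the reflector defined by $p_k$, up to an error $O(\omega/n)$ whose constant is independent of $K'$.

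By (4.5), the computed update adds an error $O(b^2\varepsilon)=O(b\omega/n)$. This proves the first part of (5.4) for the next panel and fixes $K'$. It also shows that

$$w_k=1+O(\omega),\qquad\tilde w_k=1+O(\omega). \tag{5.5}$$

By (4.5), (5.3), and (5.5), the common tail entry of $\hat h$ is

$$\sigma_jb\delta(1+O(\omega))+O(b^2\varepsilon/\sqrt M)=\sigma_jb\delta(1+O(\omega)).$$

Since $\sigma_j=\operatorname{sign}(\tau)$, subtracting this entry preserves $|\tau|\le2b\delta$. This completes the induction.

We now estimate the change in norm. The vector $y_j$ is supported in rows $j$ and $j+1$, so $v_k^Tc=O(\omega)$ for $k\ge j+2$. In the compact form, this gives $\|\hat d\|_1\lesssim1+b\omega$. With $r=\hat S^T\tilde w-V^Tc$, Lemma 4.4 yields, in both forms,

$$\|r\|_1+\|c^+-(c-V\tilde w)\|\lesssim b\varepsilon+\omega b^2\varepsilon .$$

By (4.4),

$$\|c^+\|^2-\|c\|^2=-2\tilde w^TE\tilde w+O(b\varepsilon+\omega b^2\varepsilon).$$

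Lemma 5.2 applies to $(b-2)(b-3)/2$ entries of $E$. The remaining $O(b)$ entries of its upper triangle are $O(\varepsilon)$. Using (5.5) and $\varepsilon\le251\mu$, we conclude that

$$\|c^+\|^2-\|c\|^2\ge\big(0.95-O(\omega+1/b)\big)b^2\mu\ge0.9b^2\mu . \qquad\blacksquare$$

Finally, we turn this growth into a bound that holds for every choice of orthogonal factor.

**Theorem 5.4.** *Consider either form of Algorithm 2.1 without high-precision aggregation, and assume (i)–(iii). There is a floating-point matrix $A\in\mathbb R^{m\times n}$ such that every relation $A+\Delta A=Q\hat R$ with orthogonal $Q$ satisfies*

$$\frac{\|\Delta a_{N+1}\|}{\|a_{N+1}\|}\ge\frac{Nb\mu}{400}\gtrsim nb(u_\ell+mu_a).$$

*Under these assumptions, the worst-case columnwise backward error is therefore $\Theta(nb(u_\ell+mu_a))$.*

*Proof.* By Lemma 5.3, the test column has squared norm at least $169+0.9Nb\mu$ after $N/b$ panels. It is the first column of the next panel, so its active part is then replaced by $\hat\alpha e_1$. By (2.4),

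$$\|\hat Re_{N+1}\|\ge(1-c_0\varepsilon)\sqrt{169+0.9Nb\mu}\ge13\Big(1+\frac{Nb\mu}{400}\Big).$$

The last step uses that $Nb\mu\le4\omega^2$ is small and that $Nb\mu\ge b_0^2\varepsilon/251$. For orthogonal $Q$, we have $\|\Delta a_{N+1}\|\ge\|\hat Re_{N+1}\|-13$. The lower bound follows from $N\ge n/4$ and (5.1), and the upper bound is Theorem 4.5. ∎

Multiplying the test column by a large power of two scales its updates exactly. The same order is therefore attained by the normwise error $\|\Delta A\|_F/\|A\|_F$. In Case A, the lower bound equals $MNbu_a/100$, which approaches $mnbu_a/100$ when $b\ll n\ll m$.

In comparison, the unblocked algorithm has error $O(n\varepsilon)$ on the same matrix. The sequential bound of [1, Thm. 4.4] thus cannot be transferred to the blocked mpWYQR with a constant independent of $b$. More accurate norms do not help, since the proof uses only the upper bounds (2.4).

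The gap is largest for wide panels. For square matrices in uniform precision $u$, the compact form with $b=2\lfloor n/4\rfloor$ has worst-case error $\Theta(n^3u)$ for large $n$ and small $n^3u$. This error reaches a fixed positive level at $n$ of order $u^{-1/3}$, whereas the unblocked bound remains small for $n\ll u^{-1/2}$.

## 6 Conclusion

In this paper, we showed that block Householder QR with recursive summation has backward error $O(nb(u_\ell+mu_a))$ whenever this quantity is small. Under assumptions (i)–(iii), this order is attained in round-to-nearest arithmetic. In our examples, the factor $b$ comes from the inner products between the Householder vectors of a panel. Accumulating them accurately is not enough if they are then stored in low precision. High-precision aggregation with $\log_2b$ more bits than the accumulators restores the unblocked bound, at a cost of $O(mnb)$ high-precision operations.

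These are worst-case results, and they are consistent with the small errors observed on random matrices in [1]. We have not computed $b_0$ or the threshold for $\omega$, so we make no numerical prediction for a particular format and block size. It remains open whether the lower bound for the noncompact WY form holds throughout the range in which $nb\varepsilon$ is small.

## References

[1] P. Benner, M. Köhler, X. Liu, and E. Oktay. Reduced and mixed-precision block Householder QR factorization. arXiv:2610.38537, 2026.

[2] C. Bischof and C. Van Loan. The WY representation for products of Householder matrices. *SIAM J. Sci. Stat. Comput.*, 8:s2–s13, 1987.

[3] E. Carson, Y. Ma, and M. Shao. A framework for trackable and modular rounding error analysis. arXiv:2610.35420, 2026.

[4] M. P. Connolly and N. J. Higham. Probabilistic rounding error analysis of Householder QR factorization. *SIAM J. Matrix Anal. Appl.*, 44:1146–1163, 2023.

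[5] Z.-A. He and M. Shao. On two-stage Householder orthogonalization. arXiv:2602.14449, 2026.

[6] N. J. Higham. *Accuracy and Stability of Numerical Algorithms*. SIAM, 2nd edition, 2002.

[7] T. Joffrain, T. M. Low, E. S. Quintana-Ortí, R. van de Geijn, and F. G. Van Zee. Accumulating Householder transformations, revisited. *ACM Trans. Math. Software*, 32:169–179, 2006.

[8] C. Puglisi. Modification of the Householder method based on the compact WY representation. *SIAM J. Sci. Stat. Comput.*, 13:723–726, 1992.

[9] R. Schreiber and C. Van Loan. A storage-efficient WY representation for products of Householder transformations. *SIAM J. Sci. Stat. Comput.*, 10:53–57, 1989.

[10] L. M. Yang, A. Fox, and G. Sanders. Rounding error analysis of mixed precision block Householder QR algorithms. *SIAM J. Sci. Comput.*, 43:A1723–A1753, 2021.
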